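\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Multi-gene Constrained Querying: Sharp Limits of Maximum Information Gain Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum information gain coding (MIGC) always asks a query whose answer has the largest entropy. Li and Fan showed that it is within one query of optimal when queries are unconstrained, and they applied it to DNA detection, where a query reports which genes lie in a set of exons. This paper determines how much MIGC can lose in such problems. We consider exact identification of $k\ge2$ genes at distinct exons under a known joint prior. When any set of exons may be pooled into a query, we construct almost uniform priors on which MIGC needs at least $\eta_k=1+\frac12+\dots+\frac1k$ times the optimal expected length $L^*$. We also construct priors on which $L^*\to1$ while MIGC needs $(1-o(1))\Lambda/\log\Lambda$ queries, where $\Lambda=\log(p_{\max}/p_{\min})$. Both examples are extremal: for fixed $k$, pooled MIGC needs at most $\eta_kL^*+(1+o(1))\Lambda/\log\Lambda$ queries on average as $\Lambda\to\infty$, and at most $\eta_kL^*+O(1)$ when $\Lambda$ is bounded. For two genes with interval queries on $N\ge3$ exons, the setting of Li and Fan's experiment, the worst-case ratio of MIGC to the optimum is exactly $N-1$. All the lower bounds hold however ties are broken.
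\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{dentifying} an unknown object with few questions is a source coding problem, because the answers form a codeword for the object. When every question is allowed, as in the game of Twenty Questions, Huffman coding gives an optimal decision tree \cite{huffman}. When only some questions are allowed, the Huffman tree may be infeasible, and the tree is usually grown greedily from the root.

Li and Fan \cite{lifan} studied the greedy rule that maximizes the entropy of a $D$-ary answer, under the name Maximum Information Gain Coding (MIGC). It extends the Greedy Binary Separation Coding (GBSC) of \cite{gbsc}. Their guarantee covers unconstrained queries, and their evidence for constrained queries is experimental. In their DNA experiment, two genes are hidden among $N$ exons, and a query on an interval reports which of the genes it contains. On random priors, MIGC came close to the optimum and outperformed GBSC.

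In this paper, we ask how far the guarantee can be carried over to gene detection. The problem has two constraints. The tested set must be an interval, and each bit of the answer depends on the position of only one gene. The second constraint is specific to multi-answer querying. We isolate it by allowing any set of exons to be \emph{pooled} into one test. With one gene, the pooled problem is unconstrained and MIGC loses less than one query. With two or more genes, MIGC can lose in two different ways, and we determine the size of each loss.

Let $L_m$ and $L^*$ be the expected numbers of queries of MIGC and of an optimal strategy. Put $\eta_k=\sum_{j=1}^k1/j$ and $\Lambda=\log(p_{\max}/p_{\min})$, where the extremes are taken over the support of the prior. For $k\ge2$ genes at distinct exons, our contributions are the following.

(i) For pooled queries, we construct almost uniform priors with $L_m\ge\eta_kL^*$ and $L^*$ arbitrarily large. We also construct priors with $\Lambda\to\infty$, $L^*\to1$ and $L_m\ge(1-o(1))\Lambda/\log\Lambda$.

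(ii) For pooled queries and every prior, we prove $L_m\le\eta_kL^*+G_k(\Lambda)+O(k^5)$, where $G_k(\Lambda)\le(1+o(1))\Lambda/\log\Lambda$ for fixed $k$ as $\Lambda\to\infty$. Hence both examples in (i) are asymptotically extremal, including their leading constants.

(iii) For two genes and interval queries on $N\ge3$ exons, we show that the supremum of $L_m/L^*$ is exactly $N-1$. On our examples, GBSC with questions about one gene at a time needs only about two queries.

(iv) For pooled queries, both losses are avoidable. Random pools with a confirmation step need at most $L^*+O(k)$ queries on average.

Section II reviews earlier work. Section III sets up the model and proves (i) and (ii). Section IV proves (iii) and (iv), and Section V concludes.

\section{Related Works}

\subsection{Greedy Coding Without Constraints}
Zhang, Sun and Chen \cite{gbsc} proved that unconstrained GBSC gives a symbol of probability $p$ a codeword of length at most $\lceil\log_2(1/p)\rceil$. Li and Fan \cite{lifan} proved the bound $\lceil\log_D(1/p)\rceil$ for unconstrained MIGC, which implies $L_m<L^*+1$. Neither paper proves a bound for several genes, and \cite{gbsc} lists the detection of several exons as future work.

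\subsection{Greedy Decision Trees with Constraints}
Information gain is a classical splitting rule \cite{gg,quinlan}. For specially designed families of binary tests, it can lose an unbounded factor \cite{gg}, and rapidly decreasing probabilities make the loss much larger \cite{kpb,dasgupta}. Theorems \ref{thm:additive} and \ref{thm:interval} use such probabilities too, but here the family of tests is fixed by the problem and only the prior can be designed.

For the multiway rule that minimizes the heaviest branch, Li, Liang and Mussmann \cite{llm} proved the approximation ratio $12\log(1/p_{\min})/\log L^*+\ln(p_{\max}/p_{\min})$ for arbitrary tests. Like them, we treat separately the nodes at which one candidate dominates. Their result concerns a different rule, and its dependence on $p_{\max}/p_{\min}$ is multiplicative. For pooled detection, we obtain the exact factor for MIGC and an additive dependence.

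\subsection{Searching for Several Objects}
Han, Rajan, Frazier and Jedynak \cite{han} studied subset queries that return the \emph{number} of objects in the set. For i.i.d.\ continuous positions, they showed that the greedy rule achieves at least half the optimal rate of entropy reduction. In our problem the answers are labelled, the positions may be correlated, and the cost is the time to exact identification.

Pooled detection is close to Slepian--Wolf coding \cite{sw} with feedback, since each gene sends one bit per query. Lemma \ref{lem:converse} below is a variable-length form of the information-spectrum converse \cite{mk}. Theorem \ref{thm:random} adapts incremental random binning (see, e.g., \cite{tvw}) and the idea of testing a heavy candidate directly \cite{dfgm}. The summation that produces $\eta_k$ is the one used for greedy set cover \cite{lovasz}. To our knowledge, the bounds on MIGC in Theorems \ref{thm:harmonic}--\ref{thm:interval} are new.

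\section{Limits of Maximum Information Gain Coding}
This section defines the problem, gives two lower bounds for pooled queries, and proves a matching upper bound. Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

\subsection{Multi-gene Detection Problem}
\begin{definition}
A placement of $k$ genes on $N$ exons is a tuple $x=(x_1,\dots,x_k)$ of distinct elements of $[N]$. The unknown placement $X$ has a known prior $p$ with support $\X$, where $|\X|\ge2$. We put $\Lambda=\max_{x,y\in\X}\log(p(x)/p(y))$.
\end{definition}

\begin{definition}
A query is a set $S\subseteq[N]$, and its answer is
\[
Y^S(x)=(\mathbf 1[x_1\in S],\dots,\mathbf 1[x_k\in S]).
\]
In the pooled problem, every $S$ is allowed. In the interval problem, $S$ must be an interval.
\end{definition}

We identify each node of a decision tree with its candidate set $C$, which consists of the placements in $\X$ that agree with the answers so far. The leaves are the nodes with one candidate. The expected length of the tree is $\sum_Cp(C)$, summed over internal nodes, and $L^*$ is its minimum. A subscript $C$, as in $P_C$, $H_C$ or $I_C$, means conditioning on $X\in C$.

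\begin{definition}
An MIGC tree is a decision tree in which each internal node $C$ uses an allowed query that maximizes $H_C(Y^S(X))$. Ties are broken arbitrarily. Its expected length is denoted by $L_m$.
\end{definition}

Any two placements are separated by a query on a single exon, so every MIGC query splits its node. The constructions use the following observation.

\begin{lemma}\label{lem:stable}
Let $\mu$ be a nonzero, nonnegative weight vector on a set $C$ of placements. If a nonnegative vector $\mu'$ is close enough to $\mu$, then every query that maximizes the answer entropy under the normalized $\mu'$ also does so under the normalized $\mu$.
\end{lemma}
\begin{proof}
There are finitely many queries, and their entropies are continuous in the weights. So strict inequalities between them persist near $\mu$.
\end{proof}

\subsection{Intuition}
\begin{example}\label{ex:two}
Let $U_1,U_2$ be independent uniform strings of $T$ bits, with $T$ even. The position of gene 1 encodes $(U_1,U_2)$. The position of gene 2, in a separate block of exons, encodes $U_2$.
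\end{example}

One pool can read a bit of $U_1$ from gene 1 and a bit of $U_2$ from gene 2, so $T$ queries suffice. Another pool reads two bits of $U_2$, one from each gene, and has the same information gain. After $T/2$ pools of the second kind, gene 2 has nothing more to report, and $U_1$ takes $T$ further queries. The total is $3T/2$.

Information gain thus ignores how many genes could have supplied a given bit. In Example \ref{ex:two} the bad choice is only a tie, but a small perturbation of the prior will force it.

The second loss occurs when one placement is already almost certain. Confirming it is essentially a binary question. MIGC may instead use its extra answers to distinguish a few unlikely placements from each other, and it can be made to do so many times.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:harmonic}
Let $k\ge2$ and $\varepsilon>0$, and let $T$ be a positive integer divisible by $1,\dots,k$. There is a pooled problem with $k$ genes and $\Lambda<\varepsilon$ in which $T$ fixed queries identify $X$ and $T-\varepsilon\le L^*\le T$, while every leaf of every MIGC tree has depth $\eta_kT$.
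\end{theorem}

\begin{proof}
Let $\U=\{0,1\}^T$. For $0\le j\le k$, define a problem $\Pi_j$ with $j$ genes. Its placements are indexed by $(u_1,\dots,u_j)\in\U^j$, and gene $i$ occupies an exon labelled $(i;u_i,\dots,u_j)$. Different labels denote different exons. We prove the following claim by induction on $j$.

\emph{For every $\varepsilon>0$, there is a nonempty open set of strictly positive priors on $\U^j$, all with $\Lambda<\varepsilon$, for which every leaf of every MIGC tree of $\Pi_j$ has depth $\eta_jT$.}

Openness is relative to the probability simplex.

\textbf{Basic step}. For $j=0$, the set $\U^0$ is a single point, no query is needed, and $\eta_0=0$.

\textbf{Inductive step}. Let $\mathcal O$ be the open set for $j-1$ and $\varepsilon/2$. Choose a prior $\nu_u\in\mathcal O$ for each $u\in\U$ so that, for all families of sets $E_u\subseteq\U^{j-1}$,
\begin{equation}\label{eq:generic}
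\sum_{u\in\U}\nu_u(E_u)\in\mathbb Z\quad\Longrightarrow\quad E_u\in\{\emptyset,\U^{j-1}\}\text{ for all }u.
\end{equation}
This is possible. If some $E_u$ is a nonempty proper subset, the sum is a nonconstant affine function of $(\nu_u)_u$ with values in $[0,2^T]$. So (\ref{eq:generic}) excludes only finitely many hyperplanes from the open set $\mathcal O^{\U}$.

Put $p(v,u)=2^{-T}\nu_u(v)$ for $v\in\U^{j-1}$ and $u\in\U$. Each $\nu_u(v)$ differs from $2^{-T(j-1)}$ by a factor less than $2^{\varepsilon/2}$, so $p$ has $\Lambda<\varepsilon$.

Consider a node $\U^{j-1}\times V$ with $|V|=2^{js}$ and $s\ge1$. Choose a map $f:V\to\{0,1\}^j$ that takes each value equally often. Pool the exons $(i;u_i,\dots,u_j)$ for which $u_j\in V$ and the $i$-th bit of $f(u_j)$ is 1. The answer is $f(u_j)$, whose entropy is the largest possible value $j$.

Therefore the query chosen by MIGC also has $2^j$ equally likely answers. Let $E$ be one of its answer classes, and put $E_u=\{v:(v,u)\in E\}$. Then $\sum_u\nu_u(E_u)=2^{j(s-1)}$. By (\ref{eq:generic}), $E=\U^{j-1}\times V'$ with $|V'|=2^{j(s-1)}$.

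After exactly $T/j$ queries, MIGC thus reaches a node $\U^{j-1}\times\{u\}$. Gene $j$ is now known, and what remains is $\Pi_{j-1}$ with prior $\nu_u$. Every leaf has depth $T/j+\eta_{j-1}T=\eta_jT$. By Lemma \ref{lem:stable}, applied to each nonempty subset of $\U^j$, every MIGC tree for a prior near $p$ is an MIGC tree for $p$. This proves the claim.

In $\Pi_k$, let the $t$-th fixed query contain the exons $(i;u_i,\dots,u_k)$ for which the $t$-th bit of $u_i$ is 1. These $T$ queries identify $X$. Finally, each query has at most $2^k$ answers, so $L^*\ge H(X)/k\ge(kT-\varepsilon)/k$.
\end{proof}

\begin{theorem}\label{thm:additive}
Let $k\ge2$ and $\Lambda_0\ge10$. There is a pooled problem with $k$ genes, $\Lambda\le\Lambda_0$ and $L^*=1+O(\Lambda_0^{-1}\log\Lambda_0)$, in which every MIGC tree satisfies
\[
L_m\ge\frac{\Lambda_0}{\log(13\Lambda_0)}-2.
\]
\end{theorem}

\begin{proof}
It suffices to take $k=2$, since further genes can be given fixed exons. Put $R=13\Lambda_0$, $n=\lfloor\Lambda_0/\log R\rfloor\ge1$ and $w_t=R^{-t}$. Give each gene its own block of exons, labelled $0,1,\dots,n$. Let the prior be proportional to the symmetric weights $\mu(a,b)=\mu(b,a)$ defined by
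\[
\mu(0,0)=1,\quad \mu(t,t)=4w_t,\quad \mu(t,0)=(1+2^{t-n})w_t,\quad \mu(t,s)=2^{t-s}w_t,
\]
for $1\le t\le n$ and $t<s\le n$. All weights lie in $[R^{-n},1]$, so $\Lambda\le\Lambda_0$. Note that $\mu(t,0)+\sum_{s>t}\mu(t,s)=2w_t$. Let $C_t=\{0,t,t+1,\dots,n\}^2$, with $C_{n+1}=\{(0,0)\}$. Then
\begin{equation}\label{eq:tail}
\mu(C_{t+1})-1=8\sum_{s=t+1}^nw_s\le\frac{8w_t}{R-1}\qquad(0\le t\le n).
\end{equation}

A query at $C_t$, where $1\le t\le n$, is a pair $S_1,S_2$ of subsets of $\{0,t,\dots,n\}$, one for each block. Complementing either set only renames the answers, so assume $0\notin S_1\cup S_2$. We show that $S_1=S_2=\{t\}$ is then the unique maximizer. Call it the reference query.

Its answers $00,10,01,11$ have weights $\mu(C_{t+1}),2w_t,2w_t,4w_t$. Let $Q$ be their distribution, and give an answer $y$ the score $\log(Q(00)/Q(y))$. The four scores are $0,\lambda,\lambda,\lambda-1$, where
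\[
6\le\lambda=\log\frac{\mu(C_{t+1})}{2w_t}\le t\log R\le\Lambda_0.
\]
The answer $Y$ of any query satisfies $H_{C_t}(Y)\le\E_{C_t}\log(1/Q(Y))$, with equality for the reference query. So it suffices to show that replacing the reference query by any other strictly lowers the total $\mu$-weighted score.

\emph{Case 1: $t\notin S_1$ or $t\notin S_2$.} Then $(t,0)$ or $(0,t)$ receives the answer $00$, which loses at least $\lambda w_t$. The placement $(t,t)$ gains at most $4w_t$. The other placements of $C_t\setminus C_{t+1}$ already had the highest score. By (\ref{eq:tail}), the placements of $C_{t+1}$ gain at most $8\lambda w_t/(R-1)$. The total change is negative, because $\lambda\ge6$ and $R\ge130$.

\emph{Case 2: $t\in S_1\cap S_2$.} For each $b\in S_2\setminus\{t\}$, the answer of $(t,b)$ changes from $10$ to $11$, which loses $2^{t-b}w_t$. The placements of $C_{t+1}$ with second coordinate $b$ have total weight
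\[
\sum_{t<s<b}2^{s-b}w_s+6w_b\le6\cdot2^{t-b}w_t\sum_{d\ge1}(2/R)^d=\frac{12}{R-2}\,2^{t-b}w_t.
\]
Their scores rise by at most $\lambda$, and $12\lambda<R-2$. So their gain is smaller than that loss. The same holds for each $a\in S_1\setminus\{t\}$, with the coordinates exchanged. No other placement gains. The total change is therefore negative unless $S_1=S_2=\{t\}$.

Hence the path to $(0,0)$ visits $C_1,\dots,C_n$. By (\ref{eq:tail}), $p(0,0)\ge1-8/(R-1)$, so $L_m\ge n-8n/(R-1)\ge n-1$. On the other hand, pooling the two exons labelled 0 identifies $(0,0)$ at once. Any other placement is then found by $\lceil\log(n+1)\rceil$ further queries. This gives the bound on $L^*$.
\end{proof}

\subsection{Matching Upper Bound}
Define the nondecreasing function
\[
G_k(\Lambda)=\min_{r\ge2}\Big(kr+\frac{\Lambda}{\log r}\Big).
\]
Taking $r=2+\Lambda/(\log\Lambda)^2$ shows that $G_k(\Lambda)\le(1+o(1))\Lambda/\log\Lambda$ for fixed $k$ as $\Lambda\to\infty$.

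\begin{theorem}\label{thm:upper}
In every pooled problem with $k\ge2$ genes, every MIGC tree satisfies
\[
L_m\le\eta_kL^*+G_k(\Lambda)+O(k^5),
\]
where the implied constant is absolute.
\end{theorem}

\begin{cor}
Fix $k\ge2$, and consider all pooled problems with $k$ genes and $\Lambda\le\Lambda_0$.

(i) For fixed $\Lambda_0>0$, the supremum of $L_m/L^*$ subject to $L^*\ge T$ tends to $\eta_k$ as $T\to\infty$.

(ii) For fixed $c>1$, the supremum of $L_m$ subject to $L^*\le c$ is $(1+o(1))\Lambda_0/\log\Lambda_0$ as $\Lambda_0\to\infty$.
\end{cor}

The corollary follows at once from Theorems \ref{thm:harmonic}--\ref{thm:upper}.

The idea of Theorem \ref{thm:upper} is that, when $j$ genes are uncertain, MIGC gains about $j$ bits per query and at most about $jL^*$ bits remain. The difficulty is that a gene may be neither widely spread nor known. We show that MIGC must learn about the likely exons of such a gene, and that the total amount of this learning is bounded in terms of $k$ alone. The proof uses five lemmas.

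The first bounds the optimum. For $J\subseteq[k]$ and $x\in\X$, let
\[
\Phi_J(x)=\{y\in\X:y_i=x_i\text{ for all }i\notin J\},\qquad
\tau(x)=\max_{J\ne\emptyset}\frac1{|J|}\log\frac{p(\Phi_J(x))}{p(x)}.
\]
Thus $\tau(x)\ge0$, and for every $J$, including $J=\emptyset$,
\begin{equation}\label{eq:fiber}
p(\Phi_J(x))\le2^{|J|\tau(x)}p(x).
\end{equation}

\begin{lemma}\label{lem:converse}
$\E\,\tau(X)\le L^*+k$.
\end{lemma}
\begin{proof}
Let $\ell(x)$ be the depth of $x$ in an optimal tree, and fix $J\neq\emptyset$. The sets $\Phi_J(x)$ partition $\X$. On each such set $\Phi$, a query has at most $2^{|J|}$ answers, so Kraft's inequality gives $\sum_{x\in\Phi}2^{-|J|\ell(x)}\le1$. Hence
\[
K_J(x)=\frac{p(\Phi_J(x))}{p(x)}\,2^{-|J|\ell(x)}
\]
satisfies $\E K_J(X)\le1$. If $\tau(x)\ge\ell(x)$ and $J$ attains $\tau(x)$, then $2^{\tau(x)-\ell(x)}\le K_J(x)$. So in all cases $2^{\tau-\ell}\le1+\sum_{J\ne\emptyset}K_J$. It follows that $\E\,2^{\tau(X)-\ell(X)}\le2^k$, and Jensen's inequality completes the proof.
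\end{proof}

Now fix an MIGC tree. For an exon $a$, let $Z_a$ be the index of the gene at $a$, with $Z_a=0$ if there is none. At an internal node $C$, let $Y$ be the answer to the chosen query, and write
\[
q_{ia}=P_C(X_i=a),\qquad\rho_a=\sum_{i=1}^kq_{ia},\qquad I_a=I_C(Z_a;Y).
\]
These quantities depend on $C$. The next lemma says that MIGC cannot ignore any exon.

\begin{lemma}\label{lem:exchange}
At every internal node, for every gene $i$ and exon $a$,
\[
I_a\ge\frac12(1-q_{ia})\log\frac1{1-q_{ia}},
\]
where the right side is $0$ if $q_{ia}=1$.
\end{lemma}
\begin{proof}
Write $q=q_{ia}$, and assume $0<q<1$. Change the chosen pool by adding $a$ if it is absent and removing it if it is present. Let $Y'$ be the new answer. Given $Z_a$, the answers $Y$ and $Y'$ determine each other, so $H_C(Y|Z_a)=H_C(Y'|Z_a)$. Since $H_C(Y)\ge H_C(Y')$, we obtain
\begin{equation}\label{eq:exchange}
I_a\ge I_C(Z_a;Y').
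\end{equation}

On the event $E=\{X_i=a\}$, we have $Y_i=c$ and $Y'_i=1-c$ for a constant $c$. Outside $E$, we have $Y_i=Y_i'$. So the events $\{Y_i=1-c\}$ and $\{Y_i'=c\}$ partition the complement of $E$. One of them, say $E'$, has probability at least $(1-q)/2$. By data processing and (\ref{eq:exchange}), $I_a\ge I_C(\mathbf 1_E;\mathbf 1_{E'})$.

This mutual information is the average divergence between the law of $\mathbf 1_E$ given $\mathbf 1_{E'}$ and its unconditional law. Given $E'$, the event $E$ is impossible, and the divergence is $\log(1/(1-q))$. The remaining term is nonnegative.
\end{proof}

Put $\varphi(\delta)=\log(1+2^k\delta)$, and define
\[
m(C)=\sum_{a=1}^N\varphi(\rho_a)I_a,\qquad M=\sum_Cp(C)\,m(C).
\]
Sums over $C$ run over internal nodes. All error terms will be charged to $M$.

\begin{lemma}\label{lem:budget}
$M=O(k^3)$, uniformly in $N$ and $p$.
\end{lemma}
\begin{proof}
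Fix an exon $a$ and $\delta\in(0,1]$. Let $\mathcal A$ be the set of nodes that have $\rho_a\ge\delta$ and have no proper ancestor with this property. These nodes are disjoint subsets of $\X$. By the chain rule, the sum of $p(C)I_a(C)$ over the subtree rooted at $A\in\mathcal A$ is $p(A)H_A(Z_a)$. Writing $\rho=\rho_a(A)$, we have
\[
H_A(Z_a)\le h(\rho)+\rho\log k\le\rho\log\frac{ek}{\rho}\le\rho\log\frac{ek}{\delta}.
\]
Also $\sum_{A\in\mathcal A}p(A)\rho_a(A)\le P(Z_a\ne0)$, and $\sum_aP(Z_a\neq0)=k$. Therefore
\[
\sum_a\ \sum_{C:\,\rho_a(C)\ge\delta}p(C)I_a(C)\le k\log\frac{ek}\delta.
\]
Multiply by $\varphi'(\delta)$ and integrate over $(0,1]$. Since $\varphi(0)=0$ and $\varphi'(\delta)\le(\log e)\min(2^k,1/\delta)$,
\[
M\le k\log e\left(\int_0^{2^{-k}}2^k\log\frac{ek}\delta\,d\delta+\int_{2^{-k}}^1\frac1\delta\log\frac{ek}\delta\,d\delta\right).
\]
The two integrals are $O(k)$ and $O(k^2)$.
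\end{proof}

Call gene $i$ \emph{settled} at $C$ if $q_{ia_i}\ge1-1/(2k)$ for some exon $a_i$. Otherwise call it \emph{open}. The exon $a_i$ is unique, and different settled genes have different exons $a_i$. Let $J_C$ be the set of open genes, and let
\[
F_C=\{x\in C:x_i=a_i\text{ for every settled gene }i\}.
\]
The union bound gives $P_C(F_C)\ge1/2$. For $x\in C$, let $C_x$ be the child of $C$ that contains $x$, and put $\Delta_C(x)=\log(p(C)/p(C_x))\ge0$. Then $H_C(Y)=\sum_{x\in C}P_C(x)\Delta_C(x)$.

\begin{lemma}\label{lem:gain}
At every internal node, $1-P_C(F_C)\le2m(C)$ and
\[
\sum_{x\in F_C}P_C(x)\Delta_C(x)\ge|J_C|-6k^2m(C).
\]
\end{lemma}
\begin{proof}
Write $J=J_C$, $j=|J|$ and $r_a=\sum_{i\in J}q_{ia}\le\rho_a$. We first compare MIGC with a uniformly random pool $S$. Let $X'$ be an independent sample from $P_C$, and let $Y_J^S$ denote the answer bits of the open genes.

Fix $x\in C$. The sets $\{X'_i:i\in J\}$ and $\{x_i:i\in J\}$ meet with probability at most $\sum_{i\in J}r_{x_i}$. If they are disjoint, they consist of $2j$ distinct exons, and the two answers agree on $J$ with probability $2^{-j}$ over $S$. The entropy $H_C(Y)$ is at least the average over $S$ of $H_C(Y^S_J(X))$. By Jensen's inequality and the subadditivity of $\varphi$,
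\begin{align*}
H_C(Y)&\ge-\sum_{x\in C}P_C(x)\log\Pr_{S,X'}\big[Y_J^S(X')=Y_J^S(x)\big]\\
&\ge-\sum_{x\in C}P_C(x)\log\Big(2^{-j}+\sum_{i\in J}r_{x_i}\Big)\\
&\ge j-\sum_{x\in C}P_C(x)\sum_{i\in J}\varphi(r_{x_i})=j-\sum_ar_a\varphi(r_a).
\end{align*}
For an open gene $i$, we have $1-q_{ia}>1/(2k)$ and $\log(1/(1-q_{ia}))\ge q_{ia}$. So Lemma \ref{lem:exchange} gives $q_{ia}\le4kI_a$. Hence $r_a\le4k^2I_a$, and
\begin{equation}\label{eq:entropy}
H_C(Y)\ge j-4k^2m(C).
\end{equation}

Next we bound the contribution of $C\setminus F_C$. For a settled gene $i$, let $E_i=\{x\in C:x_i\ne a_i\}$ and $\varepsilon_i=P_C(E_i)\le1/2$. Lemma \ref{lem:exchange} gives $\varepsilon_i\le\varepsilon_i\log(1/\varepsilon_i)\le2I_{a_i}$. Since there are at most $2^k$ answers,
\begin{align*}
\sum_{x\in E_i}P_C(x)\Delta_C(x)&\le\sum_yP_C(E_i,Y=y)\log\frac1{P_C(E_i,Y=y)}\\
&\le\varepsilon_i\log\frac{2^k}{\varepsilon_i}\le2(k+1)I_{a_i}.
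\end{align*}
The exons $a_i$ are distinct and $\varphi(\rho_{a_i})\ge1$, so $\sum_iI_{a_i}\le m(C)$. The sets $E_i$ cover $C\setminus F_C$. This set therefore has conditional probability at most $2m(C)$ and contributes at most $2(k+1)m(C)$ to $H_C(Y)$. Subtract this from (\ref{eq:entropy}), and use $4k^2+2k+2\le6k^2$.
\end{proof}

The last lemma bounds the time needed to confirm a dominant placement.

\begin{lemma}\label{lem:confirm}
For every $x\in\X$, at most $G_k(\Lambda)+13k^2$ internal nodes $C$ have $P_C(x)\ge1/2$.
\end{lemma}
\begin{proof}
These nodes form a final segment of the path to $x$. For such a node, let $B_C$ be the set of $y\in C$ with $\{y_1,\dots,y_k\}\ne\{x_1,\dots,x_k\}$.

Call the node \emph{exceptional} if its query separates $x$ from some $y\in C\setminus B_C$. In that case, for some $i$, the query contains exactly one of the exons $x_i$ and $y_i$. Both belong to $\{x_1,\dots,x_k\}$, and no earlier query distinguished them, because $x,y\in C$. So the query strictly refines the partition of these $k$ exons induced by the earlier queries. There are at most $k-1$ exceptional nodes.

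At every other node, $C\setminus C_x$ is a nonempty subset of $B_C$. Put $\beta=P_C(B_C)$ and $\gamma=P_C(C\setminus C_x)$, so that $0<\gamma\le\beta\le1/2$. The pool $\{x_1,\dots,x_k\}$ has the all-ones answer exactly on $C\setminus B_C$. Hence
\begin{equation}\label{eq:confirm}
h(\beta)\le H_C(Y)\le h(\gamma)+k\gamma.
\end{equation}
Consider $z=\log(p(x)/p(B_C))$, which never decreases along the path. At a nonexceptional node it lies in $[0,\Lambda]$, and the query increases it by $\log(\beta/(\beta-\gamma))$, possibly infinite. We bound this increase in two ways.

First, if $\gamma\le\beta/2$, then (\ref{eq:confirm}) and concavity give
\[
k\gamma\ge h(3\beta/4)-h(\beta/2)\ge\frac\beta4h'(3/8)=\frac\beta4\log\frac53\ge\frac\beta6.
\]
So $\gamma\ge\beta/(6k)$ in all cases, and $z$ increases by at least $1/(6k)$.

Second, (\ref{eq:confirm}) and concavity give
\[
k\beta\ge h(\beta)-h(\gamma)\ge(\beta-\gamma)\log\frac{1-\beta}\beta\ge(\beta-\gamma)z.
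\]
So, when $z>0$, it increases by at least $\log(z/k)$.

Fix $r\ge2$. Among the nonexceptional nodes, at most $12k^2$ have $z<2k$, at most $kr$ have $2k\le z<kr$, and at most $1+\Lambda/\log r$ have $z\ge kr$. Add the exceptional nodes and minimize over $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $s_j$ be the sum of $p(C)$ over internal nodes with exactly $j$ open genes. Then $L_m=\sum_{j=0}^ks_j$.

If no gene is open, $F_C$ consists of a single placement, and its conditional probability is at least $1/2$. By Lemma \ref{lem:confirm}, the sum of $p(F_C)$ over these nodes is at most $G_k(\Lambda)+13k^2$. By Lemma \ref{lem:gain}, the sum of $p(C\setminus F_C)$ is at most $2M$. Thus
\begin{equation}\label{eq:zero}
s_0\le G_k(\Lambda)+13k^2+2M.
\end{equation}

For $1\le j\le k$, put $A_j=\sum_{i=1}^jis_i$. Lemma \ref{lem:gain} gives
\[
A_j\le6k^2M+\sum_{x\in\X}p(x)\sum_{C:\ x\in F_C,\ |J_C|\le j}\Delta_C(x).
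\]
Fix an $x$ for which the inner sum is nonempty, and let $C'$ be the node in that sum closest to the root. The nonnegative terms $\Delta_C(x)$ along the whole path from $C'$ to $x$ sum to $\log(p(C')/p(x))$. Since $F_{C'}\subseteq\Phi_{J_{C'}}(x)$, (\ref{eq:fiber}) gives
\[
p(C')\le2p(F_{C'})\le2^{1+j\tau(x)}p(x).
\]
So the inner sum is at most $1+j\tau(x)$. By Lemma \ref{lem:converse},
\[
A_j\le j(L^*+k)+1+6k^2M.
\]
Summation by parts now yields
\[
\sum_{j=1}^ks_j=\sum_{j=1}^{k-1}\frac{A_j}{j(j+1)}+\frac{A_k}k\le\eta_k(L^*+k)+1+6k^2M.
\]
Adding (\ref{eq:zero}) and applying Lemma \ref{lem:budget} proves the theorem.
\end{proof}

\begin{remark}
The terms $\eta_kL^*$ and $G_k(\Lambda)$ are shown to be sharp by different priors. We do not claim that one prior attains both, and we have not optimized the term $O(k^5)$. The lower bounds concern exact maximization, as in the definition of MIGC. In Theorem \ref{thm:harmonic}, the margin by which MIGC prefers a bad query may be very small.
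\end{remark}

\section{Discussion of Two Further Scenarios}
We now return to interval queries, and then show how to avoid the losses in the pooled problem.

\subsection{DNA Detection with Interval Queries}
The experiment in \cite{lifan} uses two genes and interval queries. For $N=6$ and random priors, it found MIGC within $0.16$ queries of the optimum in $95\%$ of the cases. By the next theorem, the worst-case ratio for $N=6$ is 5. For comparison, we let GBSC use the binary questions ``Is gene $i$ in the interval $S$?''

\begin{theorem}\label{thm:interval}
Consider the interval problem with two genes and $N\ge3$ exons. Every MIGC tree has depth at most $N-1$. For every $\varepsilon>0$, there is a prior for which $L^*\le1+\varepsilon$, GBSC has expected length at most $2+\varepsilon$, and every MIGC tree has $L_m\ge N-1-\varepsilon$. In particular, $\sup_pL_m/L^*=N-1$.
\end{theorem}

\begin{proof}
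For fixed $x$, the answer $Y^S(x)$ is a linear function over $\mathbb F_2$ of the indicator vector of $S$. The answer for $S=[N]$ is known in advance. So a query that splits its node lies outside the span of the all-ones vector and the earlier queries. A path contains at most $N-1$ such queries. Since $L^*\ge1$, the ratio is at most $N-1$.

For the construction, give $x^*=(1,2)$ weight 1, and add the following layers of placements.
\begin{center}
\begin{tabular}{lll}
\hline
Layer & Placements & Weights\\
\hline
$D_n$, $4\le n\le N$ & $(n,n-1),\ (n-1,n),\ (n,2)$ & $2w_n,\ 2w_n,\ w_n$\\
$D_3$ & $(3,1),\ (3,2)$ & $w_3,\ w_3$\\
$D_2$ & $(1,3)$ & $w_2$\\
\hline
\end{tabular}
\end{center}
Let $C_n=\{x^*\}\cup D_2\cup\dots\cup D_n$. We first examine the maximizing intervals on $\{x^*\}\cup D_n$ alone.

Let $n\ge4$. As $w_n\to0$, a query that separates weight $cw_n$ from $x^*$ has entropy $cw_n\log(1/w_n)+O(w_n)$. The interval $[n-1]$ separates all of $D_n$ from $x^*$, so for small $w_n$ every maximizer does too. Among such queries, the entropy increases with the entropy of the induced split of $D_n$. The interval $[n-1]$ splits $D_n$ in the ratio $3:2$. An interval containing both or neither of $n-1$ and $n$ splits it in the ratio $4:1$ or not at all.

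A maximizer $S$ therefore contains exactly one of $n-1$ and $n$. It also contains exactly one of $1$ and $n$, because it separates $(n,2)$ from $x^*$. As $S$ is an interval, $S\cap[n]$ is $[n-1]$ or $\{n\}$. In both cases, the placements of $C_n$ with the same answer as $x^*$ are exactly those of $C_{n-1}$.

Let $n=3$. The interval $\{1\}$ gives different answers to $x^*$, $(3,1)$ and $(3,2)$, so every maximizer does too. It must contain exactly one of $1,2$ and exactly one of $1,3$. It then gives $(1,3)$ the same answer as $x^*$, so the class of $x^*$ in $C_3$ is $C_2$.

Choose $w_N,w_{N-1},\dots,w_2>0$ in this order, each sufficiently small given the previous ones. By Lemma \ref{lem:stable}, for each $n\ge3$, every maximizer on $C_n$ is a maximizer on $\{x^*\}\cup D_n$. So the path to $x^*$ in any MIGC tree visits $C_N,\dots,C_2$ and has $N-1$ queries. We can also make $\delta=1-p(x^*)$ as small as we like. Then $L_m\ge(N-1)(1-\delta)$. The interval $\{1,2\}$ identifies $x^*$ in one query, so $L^*\le1+N\delta$.

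Finally, let $\delta<1/2$. At a node containing $x^*$, GBSC maximizes the probability separated from $x^*$. A question about gene $i$ separates a subset of $\{x:x_i\ne x_i^*\}$, and the interval $\{x_i^*\}$ separates that whole set. So each GBSC question on the path to $x^*$ determines one more gene, and $x^*$ has depth at most 2. Every other depth is at most $|\X|\le3N$. The expected length is at most $2+3N\delta$. Taking $\delta\le\varepsilon/(3N)$ completes the proof.
\end{proof}

Thus, although one four-answer query reveals everything that a binary question on the same interval does, maximizing over the richer queries can be slower by a factor of order $N$.

\subsection{Random Pools with Confirmation}
Consider the following strategy for the pooled problem. In Stage 1, ask independent uniformly random pools until the $k$ genes have pairwise different sequences of answer bits. In Stage 2, repeat the following step until $X$ is identified. If some candidate $y$ has posterior probability above $1/2$, test it with the $k$ queries $\{y_1\},\dots,\{y_k\}$. Otherwise, ask a fresh uniformly random pool.

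\begin{theorem}\label{thm:random}
In every pooled problem with $k\ge2$ genes, this strategy identifies $X$ without error, using at most $L^*+4k+O(\log k)$ queries on average.
\end{theorem}

\begin{proof}
Stage 1 lasts more than $t$ queries with probability at most $k^22^{-t}$, so its expected length is $O(\log k)$. Given the past, each test succeeds with probability above $1/2$, and a success ends the search. So the tests cost at most $2k$ queries on average.

Now fix $X=x$ and the outcome of Stage 1, and draw all the random pools of Stage 2 in advance. After Stage 1, the sets of possible exons of different genes are disjoint. So a candidate that differs from $x$ in exactly the genes of $J$ agrees with $x$ on a fresh pool with probability $2^{-|J|}$.

Let $W_t$ be the prior probability of the Stage 1 candidates other than $x$ that agree with $x$ on the first $t$ fresh pools. By (\ref{eq:fiber}), for $t\ge\tau(x)$,
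\[
\E W_t\le p(x)\sum_{J\ne\emptyset}2^{|J|(\tau(x)-t)}\le p(x)\,2^{k+\tau(x)-t}.
\]
Pool number $t+1$ is asked only if $W_t\ge p(x)$, since otherwise $x$ has posterior probability above $1/2$. By Markov's inequality, the expected number of random pools in Stage 2 is at most
\[
\sum_{t\ge0}\min\big(1,2^{k+\tau(x)-t}\big)\le\tau(x)+k+3.
\]
Average over $x$ and apply Lemma \ref{lem:converse}.
\end{proof}

\section{Conclusion}
The one-query guarantee of unconstrained MIGC does not extend to the detection of two or more genes. With pooled queries and a fixed number $k$ of genes, MIGC can lose a factor $\eta_k$ on almost uniform priors, and about $\Lambda/\log\Lambda$ queries on skewed priors. Up to lower-order terms it loses no more than these two amounts together, and random pools with confirmation avoid both losses. With two genes and interval queries on $N\ge3$ exons, its worst-case ratio is exactly $N-1$. We leave open the best dependence on $k$ of the constant term in Theorem \ref{thm:upper}.

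\end{document}
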